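# REGULARIZATION WITH UNKNOWN NOISE SPECTRUM: THREE CONTROL VALUES ARE NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract -** Let an ill-posed equation $Ax=y$ on the sphere be observed once, with isotropic Gaussian noise. Nothing is known about the smoothness of $x$, the level of the noise or its spectrum, and the singular values of the rotation invariant operator $A$ may decay at any rate. We ask how much ground truth is needed to choose the regularization parameter optimally.

The answer is three numbers. We give a choice rule for the spectral cut-off which uses the values of $x$ at three random points of an arbitrary test region of positive area. With any prescribed probability below one, its error is within a constant factor of the root mean square error of the best cut-off. The factor depends only on that probability and on the area. No logarithm is lost and the number of candidate parameters plays no role. The result extends to approximately isotropic noise, inexact control values and other domains.

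With two control values no method achieves such a bound, or even a bound by a positive power of the optimal error. The threshold is the one between recurrence and transience of random walks.

## 1. INTRODUCTION

In downward continuation a potential measured at satellite height is expanded in spherical harmonics, divided by exponentially small singular values and truncated at some degree $n$. The best $n$ depends on the smoothness of the solution and on the distribution of the noise over the degrees. If the noise is known, the principle of Lepskij [17] removes the need to know the smoothness; see [18] for a recent sharp version. If the noise spectrum is arbitrary, one data set cannot suffice, since any band of the data may be either signal or noise. This is a stochastic counterpart of Bakushinskii's veto [2].

Bauer [3], in continuation of [5], suggested that accurate knowledge of the solution on a small part of the domain could supply the missing information. He reported a promising experiment with one sixteenth of the Earth's surface. Comparison with ground data is indeed routine in geodesy [10]. However, Theorem 2.6 of [3] assumes that a well concentrated estimate of the noise behavior is available. It does not derive one from local data, and it loses a logarithmic factor.

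Later results on unknown noise rest on other information. They average over a Gaussian prior for the solution [4, 6], let the number of repeated measurements tend to infinity [11], or assume that the noise is white [13]. Results on direct validation need an amount of reference data which grows with the problem. Ward [19] selects among $N$ candidates with $O(\log N)$ global random functionals of $x$. Gerhards, Pereverzyev Jr. and Tkachenko [9] use direct measurements rich enough to approximate the inner product of the reconstruction space.

We prove Bauer's suggestion and determine the exact number of point values it requires. Let $R_{opt}$ be the smallest root mean square error of all cut-offs $x_n$. From the values of $x$ at **three** random points of a region of relative area $a$ we construct an index $n_*$ with

$$\mathbb P\{\|x_{n_*}-x\|\le C(\alpha,a)\,R_{opt}\}\ge 1-\alpha$$

for every $x\in L^2$ and every isotropic Gaussian noise (Theorem 2.5, Corollary 2.6). With **two** points this is impossible for any estimator (Theorem 3.1).

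Two classical ideas enter the proofs. Nested estimators should be indexed by variance rather than counted, as in Kneip [15]. The returns of a random walk can be bounded by a first moment computation, as in Dvoretzky and Erdős [8]. The additional difficulty here is that $x$ is arbitrary and may, for example, vanish on the whole test region.

## 2. PARAMETER SELECTION FROM THREE CONTROL VALUES

### 2.1. Preliminaries and Notation

Let $(\Omega,\mu)$ be a probability space and let $\mathcal X=L^2(\mu)$ be real, with norm $\|\cdot\|$. Let $\mathcal X=H_1\oplus H_2\oplus\cdots$, where $H_\ell$ has an orthonormal basis $u_{\ell,1},\dots,u_{\ell,d_\ell}$ of singular functions of the injective operator $A$. Let $P_n$ be the projection onto $H_1\oplus\dots\oplus H_n$, with $P_0=0$. The spectral cut-off turns the noisy data into

$$x_n=P_nx+\eta_n,\qquad \eta_n=P_n\eta,\qquad 0\le n\le N. \tag{1}$$

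Here $\eta\in H_1\oplus\dots\oplus H_N$ is the propagated noise. The maximal index $N$ is arbitrary, and no constant will depend on it. We put

$$R_n^2=\mathbb E\|x_n-x\|^2=\|x-P_nx\|^2+\mathbb E\|\eta_n\|^2,\qquad R_{opt}=R_{n_{opt}}=\min_{n\le N}R_n .$$

**Assumption 2.1**
*There is a constant $B\ge1$ with the following properties.*

- *(i) $d_\ell\ge\ell$, and $d_\ell/B\le\sum_i u_{\ell,i}(v)^2\le Bd_\ell$ for all $\ell$ and all $v\in\Omega$.*
- *(ii) $\eta$ is centered Gaussian and its covariance satisfies $\Sigma_0\le\Sigma\le B\Sigma_0$. Here $\Sigma_0$ acts on $H_\ell$ as multiplication by $c_\ell/d_\ell$, and the numbers $c_\ell\ge0$ are arbitrary and unknown.*

**Remark**
On the sphere let $H_\ell$ consist of the harmonics of degree $\ell-1$. By the addition theorem the assumption holds with $B=1$ for every rotation invariant $A$ and every isotropic Gaussian noise. Values $B>1$ admit correlations between degrees, for instance white data noise whose intensity varies over the sphere by a factor $B$.

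Condition (i) also holds on the circle, if $H_\ell$ contains the frequencies in $[(\ell-1)^2,\ell^2)$. By the pointwise Weyl law [12] it holds on closed Riemannian manifolds of dimension at least two, if the Laplace eigenfunctions are grouped in frequency windows of sufficiently large fixed width.

**Definition 2.1 (Control Values)**
*Let $\omega\subset\Omega$ have measure $a>0$. The control points $p_1,p_2,p_3$ have law $\mu(\cdot\cap\omega)/a$ and are independent of each other and of the noise. The control values are any numbers $z_i$ with $|z_i-x(p_i)|\le\zeta$. The accuracy $\zeta\ge0$ need not be known.*

Since the points are random, $x(p_i)$ is defined almost surely for every $x\in L^2$. We write

$$|f|_p=\max_{i\le3}|f(p_i)|,\qquad \sigma(k,m)^2=\sum_{k<\ell\le m}c_\ell .$$

If $\omega=\Omega$ and $f$ is independent of the points, Chebyshev's inequality gives

$$\mathbb P\{|f|_p>\rho\}\le 3\rho^{-2}\,\mathbb E\|f\|^2. \tag{2}$$

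By (ii) we may assume that $\eta=\eta^0+\eta'$ with independent centered Gaussian terms, where $\eta^0$ has covariance $\Sigma_0$. The sequence $\eta^0_n=P_n\eta^0$ has independent increments. The variance of $\eta^0_m-\eta^0_k$ at any point lies between $\sigma(k,m)^2/B$ and $B\sigma(k,m)^2$.

We use four standard inequalities.

- *Anderson* [1]: a seminorm of $\eta$ exceeds a given level with at most the probability with which the same seminorm of $\sqrt B\eta^0$ does.
- *Lévy* [16]: partial sums $S_i$ of independent symmetric vectors in a normed space satisfy $\mathbb P\{\max_{i\le I}\|S_i\|>\rho\}\le2\mathbb P\{\|S_I\|>\rho\}$.
- *Gaussian concentration* [16]: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\rho$ with probability at most $e^{-\rho^2/2}$.
- *Rademacher–Menshov* [14]: partial sums $S_i$ of orthogonal functions satisfy $\|\max_{i\le I}|S_i|\,\|\le(2+\log_2I)\|S_I\|$.

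Unless stated otherwise, $C$ denotes constants which depend only on $B$.

### 2.2. The Choice Rule

Put $\tau_n=\|x_n\|^2$ and $\Delta(k,m)=\|x_m-x_k\|$. The sequence $\tau_n$ is observable and nondecreasing, and $\Delta(k,m)^2=|\tau_m-\tau_k|$.

We first give a heuristic motivation. The values of $x_n$ at $q$ random points have orthogonal increments in $n$. They resemble a random walk in $\mathbb R^q$ at time $\tau_n$. The control values give the position of this walk at the optimal time, up to an error of order $R_{opt}$. The time can be recovered from the position if the walk does not come back, which suggests $q\ge3$.

Minimizing the misfit

$$e(n)=\max_{i\le3}|x_n(p_i)-z_i|$$

is nevertheless not enough. If $x$ vanishes on $\omega$, then $n=0$ fits perfectly. Moreover, the partial sums of an $L^2$ function may oscillate strongly at individual points. We therefore use the global data to determine the resolution down to which the random walk picture can be trusted.

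For $j\in\mathbb Z$, the *cells of level $j$* are the maximal subsets of $\{0,\dots,N\}$ on which $\lfloor4^{-j}\tau_n\rfloor$ is constant. Let $\pi_jn$ be the largest element of the cell of $n$, and let $G_j$ be the set of these largest elements. Then $\Delta(n,\pi_jn)<2^j$. A cell of level $j+1$ consists of at most four cells of level $j$, so $G_{j+1}\subset G_j$ and $\pi_{j+1}\pi_j=\pi_{j+1}$. Furthermore,

$$\text{an interval of length }L4^j\text{ contains }\tau_k\text{ for at most }L+2\text{ elements }k\in G_j. \tag{3}$$

Fix $\kappa\ge1$ and put

$$\phi_k(\varepsilon)=\varepsilon+\varepsilon^{1/32}(k+1)^{-1/2}.$$

**Definition 2.2 (Regular Index)**
*The index $n$ is $j$-regular if the following two conditions hold.*

- *(R1) For all $k<m$ in $G_j\cap[n,N]$ with $\Delta(k,m)\ge2^j$,*
$$\mu\{|x_m-x_k|\le\varepsilon\Delta(k,m)\}\le\kappa\,\phi_k(\varepsilon),\qquad\text{where }\varepsilon=\big(2^j/\Delta(k,m)\big)^{3/4}.$$
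- *(R2) For every nonempty set $W$ of consecutive elements of $G_j\cap[n,N]$,*
$$\Big\|\max_{k\in W}|x_{\pi_{j+1}k}-x_k|\,\Big\|\le\kappa\,2^j|W|^{1/16}.$$

Condition (R1) says that long increments are rarely small, and (R2) says that short increments are rarely large. If $n$ is $j$-regular, so is every larger index. We define

$$\operatorname{pen}(n)=\inf\{2^j:\ n\in G_j\text{ and }n\text{ is }i\text{-regular for all }i\ge j\},$$

with $\inf\emptyset=\infty$. Note that $\operatorname{pen}(N)=0$. The rule is

$$n_*=\text{the smallest minimizer of }\ e(n)+\operatorname{pen}(n),\qquad 0\le n\le N. \tag{4}$$

It uses only the data, the three control points with their values, and $\kappa$.

### 2.3. Behavior of the Noise

We need four supporting lemmas. The first says that noise in high degrees takes nearly independent values at most tuples of points.

**Lemma 2.1**
*Let $s=\sigma(k,m)>0$ and $Z=\eta^0_m-\eta^0_k$. Let $f$ be a random function independent of $Z$, and put $U=\mu\{|f+Z|\le\rho\}$. Then for $q=0,1,2,\dots$*

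$$\mathbb EU^{q+1}\le2B\Big(\frac\rho s+\frac q{k+1}\Big)\,\mathbb EU^q .$$

**Proof**
By conditioning we may take $f$ deterministic. Write $Z(v)=\langle g,\varphi(v)\rangle$, where $g$ is a standard Gaussian vector and $\varphi(v)$ has the coordinates $\sqrt{c_\ell/d_\ell}\,u_{\ell,i}(v)$, $k<\ell\le m$. For every unit vector $b$,

$$s^2/B\le|\varphi(v)|^2\le Bs^2,\qquad\int\langle b,\varphi\rangle^2d\mu\le\max_{k<\ell\le m}\frac{c_\ell}{d_\ell}\le\frac{s^2}{k+1}. \tag{5}$$

Fix $v_1,\dots,v_q$ and let $Q$ project onto the span of $\varphi(v_1),\dots,\varphi(v_q)$. Given $Z(v_1),\dots,Z(v_q)$, the variable $Z(v)$ is Gaussian with variance $|\varphi(v)|^2-|Q\varphi(v)|^2$.

By (5) we have $\int|Q\varphi|^2d\mu\le qs^2/(k+1)$. The conditional variance is therefore at least $s^2/(2B)$, except for $v$ in a set of measure at most $2Bq/(k+1)$. Outside this set the conditional probability of $|f(v)+Z(v)|\le\rho$ is at most $2B\rho/s$.

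Multiply by the indicator that $|f+Z|\le\rho$ at $v_1,\dots,v_q$, take expectations, and integrate over all $q+1$ points. q.e.d.

The next lemma is a quantitative form of transience.

**Lemma 2.2**
*Let $\omega=\Omega$. For all $k\ge0$, $s>0$ and $\varepsilon>0$,*

$$\mathbb P\{\exists\,m>k:\ s\le\sigma(k,m)\le2s,\ |\eta_m-\eta_k|_p\le\varepsilon s\}\le C\varepsilon^{2/3}.$$

**Proof**
We may assume that $\varepsilon\le1$ and that the range of $m$ is nonempty. Put $h=\varepsilon^{9/8}s$. Let $m_0$ be the first index in the range, and let $m_{i+1}$ be the first later one with $\sigma(m_i,m_{i+1})>h$. This gives $m_0<\dots<m_I$ with $I\le4\varepsilon^{-9/4}$. Every $m$ in the range has a last predecessor $m_i\le m$, and $\sigma(m_i,m)\le h$.

Apply the inequalities of Anderson and Lévy at each control point. The probability that $|\eta_m-\eta_{m_i}|_p>\varepsilon s$ for some such pair is at most

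$$12(I+1)\exp\big(-\varepsilon^{-1/4}/(2B^2)\big)\le C\varepsilon .$$

It remains to bound $\sum_i\mathbb EU_i^3$, where $U_i=\mu\{|\eta_{m_i}-\eta_k|\le2\varepsilon s\}$. Lemma 2.1 with $q=0$ gives $\mathbb EU_i\le C\varepsilon$.

For $i\ge1$ put $k'=m_{\lfloor i/2\rfloor}$. Then $k'+1\ge i/2$ and $\sigma(k',m_i)^2\ge ih^2/2$. Lemma 2.1 with $Z=\eta^0_{m_i}-\eta^0_{k'}$ and $q=1,2$ yields

$$\mathbb EU_i^3\le C\big(\varepsilon^{-1/8}i^{-1/2}+i^{-1}\big)^2\,\mathbb EU_i\le C\varepsilon^{3/4}/i .$$

Hence $\sum_i\mathbb EU_i^3\le C\varepsilon^{3/4}\ln(2+I)\le C\varepsilon^{2/3}$. q.e.d.

We now control all increments simultaneously, whatever the $c_\ell$ are.

**Lemma 2.3**
*For $\alpha\in(0,1)$ there is $K=K(\alpha,B)\ge1$ with the following property. For every $x$ and $n$ there is an event $\mathcal E$, determined by the noise and of probability at least $1-\alpha/(n+1)$, on which the following holds for all $n\le k<m\le N$, with $\sigma=\sigma(k,m)$.*

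- *(a) $\sigma/K\le\|\eta_m-\eta_k\|\le\|\eta_m-\eta_k\|_{L^{16}}\le K\sigma$.*
- *(b) If $\sigma>0$, $\varepsilon>0$ and $\|(P_m-P_k)x\|\le\varepsilon^{4/3}\sigma$, then $\mu\{|x_m-x_k|\le\varepsilon\sigma\}\le K\phi_k(\varepsilon)$.*

**Proof**
If $\sigma=0$, then $\eta_m=\eta_k$ almost surely. Statement (b) is trivial for $\varepsilon>1$. We disregard both cases.

The *median* of $(k,m)$ is the smallest $\lambda>k$ with $\sigma(k,\lambda)^2\ge\sigma(k,m)^2/2$. Let $\mathcal M=\mathcal M(k,\lambda)$ be the class of all $m$ with this median, and put $s=\sigma(k,\lambda)$. For $m\in\mathcal M$ we have $m\ge\lambda$ and

$$s\le\sigma(k,m)\le\sqrt2\,s,\qquad\sigma(k,\lambda-1)<\sigma(k,m)/\sqrt2<\sigma(\lambda-1,m). \tag{6}$$

Let $u\ge1$. In each of three parts we discard, for every nonempty class, an event of probability at most $Cu^{-1}\lambda^{-3}$. There are at most $\lambda$ classes with a given median $\lambda>n$. The total discarded probability is thus at most $C/(u(n+1))$.

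*Part 1: (upper bound in (a))*
Let $Z=\eta^0_{\max\mathcal M}-\eta^0_{\lambda-1}=\langle g,\varphi\rangle$. By (5) and (6),

$$\mathbb E\|Z\|_{L^{16}}\le Cs,\qquad\|Z\|_{L^{16}}\le\|Z\|^{1/8}\|Z\|_\infty^{7/8}\le Cs\lambda^{-1/16}|g| .$$

The inequalities of Anderson and Lévy and Gaussian concentration give

$$\max_{m\in\mathcal M}\|\eta_m-\eta_{\lambda-1}\|_{L^{16}}\le Cus$$

except with probability $2\exp(-u^2\lambda^{1/8})$. We discard this event.

Now write $\eta_m-\eta_k=(\eta_m-\eta_{\lambda-1})+(\eta_{\lambda-1}-\eta_k)$ and repeat the splitting for the pair $(k,\lambda-1)$. By (6), $\sigma$ shrinks by a factor of at least $\sqrt2$ in each step. Summing the geometric series gives

$$\|\eta_m-\eta_k\|_{L^{16}}\le Cu\,\sigma(k,m)\qquad\text{for all }n\le k<m\le N. \tag{7}$$

*Part 2: ((b) for $\varepsilon\ge\lambda^{-8}$)*
Let $\mathcal M'$ consist of the $m\in\mathcal M$ with $\|(P_m-P_k)x\|\le\sigma(k,m)$. On $\mathcal M'$ we have

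$$\theta(m):=\sigma(k,m)^2+\|(P_m-P_k)x\|^2\le4s^2.$$

We can therefore fix at most $5\lambda^3$ deterministic representatives in $\mathcal M'$ such that each $m\in\mathcal M'$ has a representative $m'$ with $|\theta(m)-\theta(m')|\le\lambda^{-3}s^2$. By (7),

$$\|x_m-x_{m'}\|\le Cu\lambda^{-3/2}s. \tag{8}$$

For a representative $m'$ and a power of two $\varepsilon\in[\lambda^{-3/4},1]$, put $U=\mu\{|x_{m'}-x_k|\le3\varepsilon s\}$. Iterate Lemma 2.1 with $Z=\eta^0_{m'}-\eta^0_{\lambda-1}$. For $q=\lceil\lambda^{1/4}\rceil$ this gives $\mathbb EU^q\le(C\varepsilon)^q$. By Markov's inequality, $U\le eCu\varepsilon$ except with probability $u^{-1}\exp(-\lambda^{1/4})$. We discard these events for all $m'$ and $\varepsilon$; there are at most $5\lambda^3(1+\log_2\lambda)$ of them.

By (8), $\mu\{|x_m-x_{m'}|>\varepsilon s\}\le Cu^2\lambda^{-3}\varepsilon^{-2}\le Cu^2\varepsilon$. Rounding up to a power of two, we obtain for all $m\in\mathcal M'$ and all $\varepsilon\le1$

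$$\mu\{|x_m-x_k|\le\varepsilon\sigma\}\le Cu^2\max(\varepsilon,\lambda^{-3/4}).$$

If $\varepsilon\ge\lambda^{-8}$, then $\lambda^{-3/4}\le\varepsilon^{1/32}\lambda^{-1/2}$. Since $\lambda\ge k+1$, the bound is at most $Cu^2\phi_k(\varepsilon)$.

*Part 3: ((b) for $\varepsilon<\lambda^{-8}$)*
For a power of two $\varepsilon\le2\lambda^{-8}$, put $V=\max_{m\in\mathcal M}\mu\{|\eta_m-\eta_k|\le3\varepsilon s\}$. Then $V^3$ is at most the conditional probability, given the noise, of the event in Lemma 2.2 with $3\varepsilon$ in place of $\varepsilon$. Hence $\mathbb EV^3\le C\varepsilon^{2/3}$ and

$$\mathbb P\{V>u\varepsilon^{1/32}\lambda^{-1/2}\}\le Cu^{-3}\varepsilon^{55/96}\lambda^{3/2}.$$

The sum over these $\varepsilon$ is at most $Cu^{-3}\lambda^{-37/12}$, and we discard the corresponding events.

Now let $\varepsilon<\lambda^{-8}$ satisfy the hypothesis of (b). The set where $|(P_m-P_k)x|>\varepsilon\sigma$ has measure at most $\varepsilon^{2/3}\le\varepsilon^{1/32}\lambda^{-1/2}$. Off this set, $|x_m-x_k|\le\varepsilon\sigma$ implies $|\eta_m-\eta_k|\le3\varepsilon s$. Rounding $\varepsilon$ up gives (b) with constant $Cu$.

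To finish, carry out Part 2 also for $x=0$, and choose $u$ so that the total discarded probability is at most $\alpha/(n+1)$. The upper bound in (a) and statement (b) then hold with some $K_0=K_0(\alpha,B)\ge1$. Statement (b) for $x=0$ and $\varepsilon_0=(4K_0)^{-32}$ shows that $|\eta_m-\eta_k|>\varepsilon_0\sigma$ on a set of measure at least $1/2$. This gives the lower bound in (a), and we take $K=\sqrt2/\varepsilon_0$. q.e.d.

**Lemma 2.4**
*Let $\kappa\ge4K^2$. On $\mathcal E$, the index $n$ is $j$-regular whenever $2^j\ge2\|x-P_nx\|$.*

**Proof**
Put $b=\|x-P_nx\|\le2^{j-1}$.

For (R1), write $\Delta=\Delta(k,m)$. From $2b\le\Delta\le b+K\sigma$ we get $\Delta\le2K\sigma$, and in particular $\sigma>0$. With $\varepsilon'=2K\varepsilon$ we have

$$\varepsilon\Delta\le\varepsilon'\sigma,\qquad b\le2^j=\varepsilon^{4/3}\Delta\le(\varepsilon')^{4/3}\sigma.$$

By Lemma 2.3(b), the measure in (R1) is at most $K\phi_k(\varepsilon')\le2K^2\phi_k(\varepsilon)$.

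For (R2), write $k'=\pi_{j+1}k$. We have $\|\eta_{k'}-\eta_k\|\le2^{j+1}+b\le3\cdot2^j$. By Lemma 2.3(a), its $L^{16}$ norm is at most $3K^22^j$. Bounding a maximum by the $\ell^{16}$ sum gives

$$\Big\|\max_{k\in W}|\eta_{k'}-\eta_k|\,\Big\|\le3K^22^j|W|^{1/16}.$$

Each index lies in at most four of the intervals $(k,k']$, so $\sum_{k\in W}\|(P_{k'}-P_k)x\|^2\le4b^2\le4^j$. The signal therefore adds at most $2^j$ to the norm of the maximum. q.e.d.

### 2.4. Regularization without Known Smoothness and Noise Spectrum

**Theorem 2.5**
*Let Assumption 2.1 hold, let $\alpha\in(0,1)$, and let $\kappa\ge\kappa_0(\alpha,B):=4K(\alpha,B)^2$. There is a constant $C_*$, depending only on $\kappa$ and $B$, such that for all $x\in\mathcal X$, all $n\le N$ and all $T\ge1$,*

$$\mathbb P\big\{\|x_{n_*}-x\|>T(R_n+\zeta)\big\}\le\frac\alpha{n+1}+\frac{C_*}{a^3\,T^{1/30}}. \tag{9}$$

**Proof**
In this proof $C$ may also depend on $\kappa$, and hence on $K\le\sqrt\kappa$. Fix $r_0>R_n+\zeta$ and $t\ge256$, and choose $J$ with $r:=2^J\in[tr_0,2tr_0)$.

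We work on the event $\mathcal E$ of Lemma 2.3. We shall discard further events, determined by the noise and the points, of total probability at most $Ct^{-1/15}$ when $\omega=\Omega$. For general $\omega$ the points have joint density at most $a^{-3}$, so the same events have probability at most $Ca^{-3}t^{-1/15}$. We may thus compute all probabilities with $\omega=\Omega$.

*Part 1: (the minimum in (4) is small)*
Choose $j_0$ with $2r_0\le2^{j_0}<4r_0$, and put $n'=\pi_{j_0}n$ and $m=\pi_Jn$. By Lemma 2.4, $\operatorname{pen}(n')\le4r_0$.

We have $\mathbb E\|x_n-x\|^2\le r_0^2$, $\Delta(n,n')\le4r_0$ and $\Delta(n,m)\le r$. By Markov's inequality and (2), after discarding probability $Ct^{-1/2}$,

$$\|x_n-x\|\le r,\qquad|x_n-x|_p\le\frac r4,\qquad|x_{n'}-x_n|_p\le\frac r4,\qquad|x_m-x_n|_p\le\frac{rt^{1/4}}4. \tag{10}$$

It follows that $e(n')+\operatorname{pen}(n')\le r/2+\zeta+4r_0\le r$. By (4), $e(n_*)\le r$ and

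$$\operatorname{pen}(n_*)\le r,\qquad|x_{n_*}-x_n|_p\le r+\zeta+\frac r4\le2r\le\frac{rt^{1/4}}2. \tag{11}$$

*Part 2: (passage to the grid $G_J$)*
For $k\in G_J$ put $D_k=\Delta(k,m)/r$. For $D\ge1$ let

$$\mathcal A_D=\{\nu:\ \operatorname{pen}(\nu)\le r,\ D_{\pi_J\nu}\le D\}.$$

This set does not depend on the control points. Every $\nu\in\mathcal A_D$ lies in some $G_j$ with $j\le J$ and is $i$-regular for all $i\ge j$. We write

$$x_{\pi_J\nu}-x_\nu=\sum_{i=j}^{J-1}(x_{\pi_{i+1}\nu}-x_{\pi_i\nu}).$$

The index $\pi_i\nu$ belongs to

$$W_i=\{k\in G_i:\ k\text{ is }i\text{-regular},\ |\tau_k-\tau_m|\le2D^2r^2\}.$$

If $W_i$ is nonempty, it consists of consecutive elements of $G_i$, the first of which is $i$-regular. By (3), $|W_i|\le6D^24^{J-i}$. Condition (R2) therefore gives

$$\Big\|\max_{\nu\in\mathcal A_D}|x_{\pi_J\nu}-x_\nu|\,\Big\|\le\sum_{i<J}\kappa2^i\big(6D^24^{J-i}\big)^{1/16}\le CrD^{1/8}.$$

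Apply (2) and sum over $D\in\{t,2t,4t,\dots\}$. After discarding probability $Ct^{-1/4}$, we have for all these $D$

$$\max_{\nu\in\mathcal A_{2D}}|x_{\pi_J\nu}-x_\nu|_p\le\frac{rD^{1/4}}4. \tag{12}$$

Call $k\in G_J$ a *false fit* if

$$k\text{ is }J\text{-regular},\qquad D_k\ge t,\qquad|x_k-x_m|_p\le rD_k^{1/4}.$$

The index $k_*=\pi_Jn_*$ is $J$-regular by (11). If $D_{k_*}\ge t$, choose $D$ in (12) with $D\le D_{k_*}<2D$. Then (10), (11) and (12) show that $k_*$ is a false fit. It remains to exclude false fits.

*Part 3: (false fits with $k<m$)*
Condition on the noise. Let $k<m$ be a $J$-regular element of $G_J$ with $D_k\ge t$. Condition (R1) applies with $\varepsilon=D_k^{-3/4}$, for which $\varepsilon\Delta(k,m)=rD_k^{1/4}$. Since the three points are independent, $k$ is a false fit with probability at most

$$\kappa^3\phi_k(D_k^{-3/4})^3\le4\kappa^3\Big(D_k^{-9/4}+t^{-9/128}(k+1)^{-3/2}\Big).$$

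By (3), an interval of length one contains $D_k^2$ for at most three of these $k$. The sum over $k$ is therefore at most

$$C\sum_{i\ge t^2-1}i^{-9/8}+Ct^{-9/128}\sum_{k\ge0}(k+1)^{-3/2}\le Ct^{-1/15}.$$

*Part 4: (false fits with $k>m$)*
Fix $D\in\{t,2t,4t,\dots\}$ and let $\mathcal B_D=\{k\in G_J:k>m,\ D\le D_k<2D\}$. By (3), $|\mathcal B_D|\le4D^2+2$. For each realization of the noise, the Rademacher–Menshov inequality gives

$$\Big\|\max_{k\in\mathcal B_D}|(P_k-P_n)x|\,\Big\|\le Cr\ln D .$$

By (2), after discarding probability $CD^{-1/4}$, we have $|(P_k-P_n)x|_p\le rD^{1/4}$ for all $k\in\mathcal B_D$. In view of (10), a false fit $k\in\mathcal B_D$ then satisfies

$$|\eta_k-\eta_n|_p\le3rD^{1/4}. \tag{13}$$

On the other hand, $Dr\le\Delta(n,k)\le(2D+1)r$ and $\|(P_k-P_n)x\|\le r$. Hence $Dr/2\le\|\eta_k-\eta_n\|\le3Dr$, and Lemma 2.3(a) gives

$$Dr/(2K)\le\sigma(n,k)\le3KDr. \tag{14}$$

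Cover the deterministic range (14) by at most $C$ intervals $[s,2s]$ with $s\ge Dr/(2K)$. Apply Lemma 2.2 to each, with $\varepsilon=6KD^{-3/4}$. The probability that some $k>n$ satisfies both (13) and (14) is at most $CD^{-1/2}$. Summing over $D$, we exclude all false fits with $k>m$ at a cost of $Ct^{-1/4}$.

On the remaining event $D_{k_*}<t$, and so

$$\|x_{n_*}-x\|\le\Delta(n_*,k_*)+\Delta(k_*,m)+\Delta(m,n)+\|x_n-x\|\le(t+3)r\le3t^2r_0 .$$

Put $T=3t^2$ and let $r_0$ decrease to $R_n+\zeta$. This proves (9) for $T\ge3\cdot256^2$. Smaller $T$ are covered by enlarging $C_*$. q.e.d.

**Corollary 2.6**
*Let Assumption 2.1 hold.*

- *(a) For $\kappa=\kappa_0(\alpha/2,B)$ we have, with probability at least $1-\alpha$,*
$$\|x_{n_*}-x\|\le C(\alpha,a,B)\,(R_{opt}+\zeta).$$
- *(b) Fix $a$, $B$ and $\kappa\ge\kappa_0(1/2,B)$. Along any sequence of problems with $n_{opt}\to\infty$ we have $\|x_{n_*}-x\|=O_{\mathbb P}(R_{opt}+\zeta)$.*

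**Proof**
Take $n=n_{opt}$ in (9). For (a), choose $T$ so that the second term is at most $\alpha/2$. For (b), the first term tends to zero. q.e.d.

**Remark**
Part (b) applies to a fixed $x$ with infinitely many nonzero components and noise $\delta\xi$, as $\delta\to0$ and $N\to\infty$. For isotropic noise on the sphere, one universal $\kappa$ thus serves all operators and all noise spectra. The rule attains the rate of the best cut-off in probability, without the factor $\ln\delta^{-1}$ of [3], in ordinarily and in exponentially ill-posed problems.

**Remark**
Consider any filter which multiplies the $\ell$-th component of $x_N$ by $w_\ell$, where $1\ge w_1\ge\dots\ge w_N\ge0$. Cutting after the last $w_\ell\ge1/2$ shows that $R_{opt}$ is at most twice its root mean square error. For downward continuation, $x_{n_*}$ therefore also competes with optimally tuned Tikhonov regularization and Landweber iteration.

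## 3. TWO CONTROL VALUES ARE NOT ENOUGH

Let $\Omega$ be the sphere and let the noise be isotropic. Two points are drawn from $\omega$ as in Definition 2.1, and $z_i=x(p_i)$ exactly. An *estimator* $\hat x$ is any measurable function of $(x_N,p_1,p_2,z_1,z_2)$ with values in $\mathcal X$. It need not be a cut-off.

**Theorem 3.1**

- *(a) For every $T\ge1$ and $\alpha\in(0,1)$ there is an $N$ such that every estimator satisfies, for some $x$ and some isotropic Gaussian noise,*
$$\mathbb P\{\|\hat x-x\|\le TR_{opt}\}\le\alpha .$$
- *(b) For every $\beta\in(0,1)$ and all sufficiently small $\delta$ there is an $N$ such that every estimator satisfies, for some $x$ and some isotropic Gaussian noise with $\|x\|\le1$ and $R_{opt}\le\delta$,*
$$\mathbb P\{\|\hat x-x\|>\delta^\beta\}\ge\beta^2/25 .$$

**Proof**
We choose the problem at random and reduce it to finding the time of a planar random walk from its approximate position.

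*Part 1: (construction)*
Let $N=L+M$. Take independent centered isotropic Gaussian fields $Z',Z_0\in H_L$ and $Z_i\in H_{L+i}$, $1\le i\le M$, each of pointwise variance one. Let $I$ be uniform on $\{1,\dots,M\}$ and independent of them. Put

$$S_i=Z_0+\dots+Z_i,\qquad x=Z'+S_I,\qquad\eta=Z_0-Z'+\sum_{i>I}Z_i .$$

The fields $Z_0+Z'$ and $Z_0-Z'$ are independent. Given $(I,x)$, the noise is therefore centered, isotropic and Gaussian, and $R_{opt}\le R_{L+I}=\sqrt2$. The data $x_N=2Z_0+Z_1+\dots+Z_M$ reveal all $S_i$ and are independent of $(I,Z')$.

Let $\mathcal G$ be the event that all $M+2$ fields have squared norm in $[1/2,2]$. For fixed $M$, its probability tends to one as $L\to\infty$. On $\mathcal G$ we have $\|x\|^2\le8+2M$.

Given an estimator, let $\hat I$ minimize $\|\hat x-S_i\|$. On $\mathcal G$,

$$|\hat I-I|\le2\|S_{\hat I}-S_I\|^2\le8\big(\|\hat x-x\|+\sqrt2\big)^2. \tag{15}$$

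*Part 2: (reduction to a random walk)*
Write $f(p)=(f(p_1),f(p_2))$ and $z=x(p)$, and let $\Gamma$ be the covariance matrix of $Z'(p)$ given the points. The posterior probabilities of $I$ are proportional to

$$w_i=\exp\Big(-\tfrac12\big|\Gamma^{-1/2}(z-S_i(p))\big|^2\Big).$$

For $h>0$ put $V=\sum_iw_i$ and $V_h=\sum_{|i-I|\le2h}w_i$. Let $I'$ be a second, conditionally independent draw from the posterior. By Jensen's inequality,

$$\mathbb P\{|\hat I-I|\le h\}^2\le\mathbb P\{|\hat I-I|\le h,\ |\hat I-I'|\le h\}\le\mathbb P\{|I-I'|\le2h\}=\mathbb E\frac{V_h}V. \tag{16}$$

The right side does not depend on the estimator.

Almost surely $p_1\ne\pm p_2$. The correlation of each field at the two points is a Legendre polynomial evaluated at $p_1\cdot p_2$, and it tends to zero as $L\to\infty$. By bounded convergence, the right side of (16) tends to the number $Q(M,h)=\mathbb E(V_h/V)$ computed with

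$$w_i=\exp\big(-\tfrac12|g+X_I-X_i|^2\big).$$

Here $X$ is a random walk in $\mathbb R^2$ with standard Gaussian steps, $g$ is standard Gaussian, and $X,g,I$ are independent. From now on $V$ and $V_h$ refer to these weights.

*Part 3: (proof of (a))*
Let $h=16(T+1)^2$. Then $V_h\le4h+1$. There are at least $(M-1)/2$ indices on one side of $I$, and the planar walk returns to the unit disc infinitely often [7]. Hence $V\to\infty$ in probability and $Q(M,h)\to0$ as $M\to\infty$.

Choose first $M$ and then $L$ large. By (15) and (16), $\mathbb P\{\|\hat x-x\|\le\sqrt2\,T\}\le\alpha$ for every estimator. The same bound then holds conditionally on some value of $(I,x)$.

*Part 4: (proof of (b))*
Multiply all fields by $\delta/\sqrt2$ and let $M=\lfloor\delta^{-2}\rfloor-4$. Then $R_{opt}\le\delta$, and $\|x\|\le1$ on $\mathcal G$. By the rescaled form of (15), an error of at most $\delta^\beta$ implies $|\hat I-I|\le h:=64\delta^{2\beta-2}$ on $\mathcal G$.

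If $Y$ is centered Gaussian in $\mathbb R^2$ with covariance $s$ times the identity, then $\mathbb E\exp(-|y+Y|^2/2)\le1/(1+s)$, with equality for $y=0$. Given $I$, and for $0\le l\le l'$ on the same side of $I$, this yields

$$\mathbb Ew_{I\pm l}=\frac1{2+l},\qquad\mathbb E\,w_{I\pm l}\,w_{I\pm l'}\le\frac1{(2+l)(1+l'-l)}.$$

Consequently $\mathbb EV^2\le8(1+\ln M)^2$ and

$$\mathbb E(V-V_h)\ge\sum_{2h<l\le(M-1)/2}\frac1{2+l}=\beta\ln M+O(1).$$

By the Cauchy–Schwarz inequality, for small $\delta$,

$$1-Q(M,h)=\mathbb E\frac{V-V_h}V\ge\frac{(\mathbb E(V-V_h))^2}{\mathbb EV^2}\ge\frac{\beta^2}{10}.$$

Thus $\sqrt{Q(M,h)}\le1-\beta^2/20$. For large $L$, (16) shows that $\mathcal G\cap\{\|\hat x-x\|>\delta^\beta\}$ has probability at least $\beta^2/25$. Conditioning on $(I,x)$ gives a problem with the stated properties. q.e.d.

## 4. DISCUSSION AND OUTLOOK

Local ground truth can replace all knowledge of the noise spectrum, as proposed in [3]. The test region may have any shape and any positive area, and three random points in it are enough. Two points are not, even if they are drawn from the whole sphere. In Theorem 3.1(b) the estimator may also know the bound $\delta$ on the optimal error.

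The misfit at three points is not a reliable error estimate for all $N$ candidates simultaneously. The proof needs only that a distant regular candidate is unlikely to fit as well as the best one. This is why the number of reference values can stay fixed, in contrast to [9, 19].

Our bounds hold in probability, and we do not claim an inequality in mean square. The exponents and constants were chosen to keep the proofs short and are far from practical values, and we have not tested the rule numerically. The best tail exponent for a given number of control points, and the case of non-Gaussian noise, remain open.
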